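\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oB}{\overline{B}}
\newcommand{\co}{\operatorname{co}}

\title{A Borkar-Meyn Theorem for Stochastic Recursive Inclusions\\ without Convexification, and its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability theorem of \textbf{Ramaswamy and Bhatnagar} asks that every solution of a convexified
differential inclusion at infinity be attracted to a bounded set. We show that only a subclass of these
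solutions matters. We call them admissible, and we define them by semiconcave test functions.
The resulting theorem on stability and convergence needs neither convexity nor semicontinuity of the
mean field, and no non-degeneracy of the noise. It applies to mean fields, continuous ones among them,
whose convexified limit has exponentially diverging solutions. Conversely, every admissible solution is
followed, with probability arbitrarily close to one, by a recursion satisfying our assumptions on
step sizes and noise. For asymptotically homogeneous mean fields our criterion is therefore necessary
and sufficient for stability under small relative errors in the drift. We identify the admissible
solutions for drifts that switch across polyhedra and for gradient descent on semiconcave functions.
\end{abstract}

\section{Introduction}\label{intro}

We study the \textit{stochastic recursive inclusion (SRI)}
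\begin{equation}\label{sri}
x_{n+1}=x_n+a(n)\,[\,y_n+M_{n+1}\,],\qquad n\ge 0,
\end{equation}
in $\R^d$, whose ingredients are:
\begin{itemize}
\item[(i)] a set-valued map $h$, the \textit{mean field}, and a selection $y_n\in h(x_n)$;
\item[(ii)] positive step sizes $a(n)$ that are square summable but not summable;
\item[(iii)] martingale difference noise $M_{n+1}$.
\end{itemize}
The recursion is \textit{stable} if $\sup_n\|x_n\|<\infty$ almost surely.

For single-valued Lipschitz $h$, \textbf{Borkar and Meyn} \cite{BM} proved in $2000$ that stability follows
from asymptotic stability of the o.d.e.\ driven by the limit of $h_c(x):=h(cx)/c$ as $c\to\infty$.
In $2005$, \textbf{Bena\"{i}m, Hofbauer and Sorin} \cite{BHS} described the limit set of a stable SRI whose
mean field is a Marchaud map, and so has convex values. \textbf{Ramaswamy and Bhatnagar} \cite{RB} joined
the two theories. Their criterion is that the differential inclusion driven by the \textit{convex hull} of
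the limit points of $h_c$ has a suitable attracting set.

The Borkar-Meyn theorem has since been carried over to Markov noise, for Lipschitz drifts, by
\textbf{Borkar, Chen, Devraj, Kontoyiannis and Meyn} \cite{BCDKM} and by \textbf{Liu, Chen and Zhang} \cite{LCZ}.
\textbf{Vidyasagar} \cite{V} obtained stability from smooth Lyapunov functions, and
\textbf{Karandikar and Vidyasagar} \cite{KV} allowed the noise variance to grow with time.
For set-valued mean fields, \textbf{Yaji and Bhatnagar} \cite{YB} enforced stability by resets, while
\textbf{Paul, Shenoy and Mahindrakar} \cite{PSM} proved it in $2026$ for a Lipschitz drift with a persistent
bias, given a smooth Lyapunov function. Discontinuous drifts are usually analyzed through a convex-valued
regularization, as in \textbf{Nguyen and Yin} \cite{NY}. The closest refinement of this procedure that we
know of is due to \textbf{Borkar and Shah} \cite{BS}. They showed that bounded iterates with absolutely
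continuous laws track the Filippov regularization, which may be smaller than that of Krasovskii but is
still convex-valued.

Convexification creates solutions, such as motions along a repelling surface of discontinuity, that may
run off to infinity. Our aim is to determine which solutions an SRI can follow, and to base the stability
criterion on those alone. We call them \textit{admissible}. The results are as follows.
\begin{enumerate}
\item If $h$ has linear growth and no admissible solution at infinity escapes, then (\ref{sri}) is stable
and converges to a set that is internally chain transitive for the admissible solutions of $h$
(Theorems~\ref{stability} and \ref{main}). The criterion needs to be checked along only one sequence of scales.
\item Both main theorems of \cite{RB} are special cases (Corollary~\ref{recover}). The improvement is
strict even for continuous single-valued $h$. We also give a mean field for which (\ref{sri}) always
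converges to the origin, although every Marchaud map containing it generates a divergent recursion
(Section~\ref{strict}).
\item Every admissible solution is followed by some SRI (Theorem~\ref{converse}). For asymptotically
homogeneous $h$, our criterion is equivalent to stability under small relative errors in the drift
(Theorem~\ref{exact}).
\item For drifts that switch across polyhedra, the admissible solutions are those of an explicit
differential inclusion (Theorem~\ref{poly}). For gradient descent on semiconcave functions they are the
solutions of the original, nonconvex, inclusion (Theorem~\ref{grad}).
\end{enumerate}

Several ideas come from elsewhere. Discontinuous feedback can stabilize a system whose Filippov
regularization is not stable, and semiconcave Lyapunov functions are the tool for proving this; see
\textbf{Clarke, Ledyaev, Sontag and Subbotin} \cite{CLSS} and \textbf{Rifford} \cite{Rifford}.
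\textbf{Cesaroni} \cite{Cesaroni} used such functions to handle small white noise. For a single hyperplane,
the distinction between attracting and repelling sliding appears in the zero-noise limits of
\textbf{Pilipenko and Proske} \cite{PP} and in the control problems of
\textbf{Barles, Briani and Chasseigne} \cite{BBC}. Our converse rests on the duality between martingales and
convex functions, in the spirit of \textbf{Strassen} \cite{Strassen}. Theorem~\ref{grad} adapts an energy
argument of \textbf{Bressan, Cellina and Colombo} \cite{BCC}.

\section{Preliminaries and Assumptions}

\subsection{Definitions and Notations}\label{defs}

The open and closed balls of radius $r$ about the origin are $B_r$ and $\oB_r$. A set-valued map $h$ on
$\R^d$ has \textit{linear growth}, with constant $K\ge1$, if its values are nonempty and
$\|y\|\le K(1+\|x\|)$ for all $y\in h(x)$. The maps $h_c(x)=h(cx)/c$, $c\ge1$, then have linear growth
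with the same constant. A \textit{Marchaud map} has, in addition, convex values and a closed graph.
For a sequence of maps $\{h_k\}$ with a common growth constant we put
\[
h_*(x):=\big\{\textstyle\lim_j y_j \ \big|\ y_j\in h_{k_j}(z_j),\ k_j\to\infty,\ z_j\to x\big\}.
\]
This set is nonempty and compact. Its convex hull is $\co h_*(x)$.

A function $\phi:\R^m\to\R$ is \textit{$L$-semiconcave} if $\phi-L\|\cdot\|^2$ is concave; see \cite{CS}.
The set $\partial\phi(w)$ of vectors $p$ such that
\begin{equation}\label{super}
\phi(w+u)\le\phi(w)+\langle p,u\rangle+L\|u\|^2\quad\text{for all }u
\end{equation}
is then nonempty, convex and compact, and its element of least norm is a Borel function of $w$.
The one-sided directional derivative exists and equals
$D\phi(w;u)=\min_{p\in\partial\phi(w)}\langle p,u\rangle$. We use three elementary facts.
\begin{itemize}
\item[(S1)] If $\phi_k\to\phi$ pointwise, the $\phi_k$ are $L$-Lipschitz and $L$-semiconcave, and
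$u_k\to u$, then $D\phi(w;u)\le\liminf_k D\phi_k(w;u_k)$. Indeed,
$D\phi_k(w;u_k)\ge[\phi_k(w+bu_k)-\phi_k(w)]/b-Lb\|u_k\|^2$; let $k\to\infty$ and then $b\downarrow0$.
\item[(S2)] Let $\phi$ be bounded, Lipschitz and semiconcave, and let $\theta\ge0$ be smooth and bounded
together with its first two derivatives. Then $\theta\phi$ is Lipschitz and semiconcave, with constants
that depend only on these bounds. Also, a semiconcave function composed with a smooth map is locally
semiconcave. Both statements follow by taking second differences.
\item[(S3)] If a curve $\mathbf w$ and $\phi\circ\mathbf w$ are differentiable at $t$, then
$(\phi\circ\mathbf w)'(t)=\langle p,\dot{\mathbf w}(t)\rangle$ for every $p\in\partial\phi(\mathbf w(t))$.
To see this, apply (\ref{super}) on both sides of $t$.
\end{itemize}

Let $\T(h)$ be the set of \textit{test pairs} for $h$. These are the pairs $(\phi,g)$ of $1$-Lipschitz
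real functions on $\R\times\R^d$ such that $\phi$ is $1$-semiconcave, $\phi(0)=0$, $|g(0)|\le1$, and
\begin{equation}\label{test}
D\phi(t,z;1,y)\le g(t,z)\quad\text{for all }(t,z)\text{ and all }y\in h(z).
\end{equation}
The left side is the derivative at $(t,z)$ in the direction $(1,y)$. The constants are only a
normalization. Any Lipschitz pair with $\phi$ semiconcave that satisfies (\ref{test}) becomes a test pair
once we subtract $\phi(0)$ from $\phi$ and divide the pair by a large number.
The \textit{defect} of a continuous curve $\x$ on $[s,t]$ is
\[
\Delta_h(\x;s,t):=\sup_{(\phi,g)\in\T(h)}\Big[\phi(t,\x(t))-\phi(s,\x(s))-\int_s^t g(u,\x(u))\,du\Big]\ \ge 0 .
\]

\begin{definition}
A continuous curve $\x$ on an interval is an \textbf{admissible solution} of $h$ if $\Delta_h(\x;s,t)=0$
for all $s<t$. It is \textbf{admissible for a sequence} $\{h_k\}$ if $\Delta_{h_k}(\x;s,t)\to0$ for all $s<t$.
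\end{definition}

The first notion is the second one for a constant sequence. Both are invariant under shifts of time.
Directly from the definition,
\begin{equation}\label{cont}
|\Delta_h(\x;s,t)-\Delta_h(\x';s,t)|\le(2+t-s)\sup_{[s,t]}\|\x-\x'\| .
\end{equation}
The test pairs $(\langle p,z\rangle/K,\ 1+\|z\|)$ with $\|p\|=1$ give
\begin{equation}\label{equi}
\|\x(t)-\x(s)\|\le K\int_s^t(1+\|\x(u)\|)\,du+K\Delta_h(\x;s,t).
\end{equation}

A compact set $\mathcal L$ is \textit{invariant} if through each of its points there passes an admissible
solution $\R\to\mathcal L$ of $h$. It is \textit{internally chain transitive} if for all
$x,y\in\mathcal L$ and $\epsilon,T>0$ there are admissible solutions $\x_i:[0,t_i]\to\mathcal L$,
$1\le i\le q$, with $t_i\ge T$, $\x_1(0)=x$, $\|\x_i(t_i)-\x_{i+1}(0)\|<\epsilon$ for $i<q$, and
$\|\x_q(t_q)-y\|<\epsilon$.

\subsection{The assumptions}\label{assumptions}

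\begin{itemize}
\item[\textbf{(A1)}] $h$ has linear growth, with constant $K$.
\item[\textbf{(A2)}] The $a(n)$ are positive numbers with $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$.
\item[\textbf{(A3)}] There is a filtration $\{\F_n\}$ to which $x_n$ and $y_n$ are adapted, for which
$\{M_n\}$ is a martingale difference sequence, and such that
\[
E[\|M_{n+1}\|^2\mid\F_n]\le\kappa_n(1+\|x_n\|^2),
\]
where $\kappa_n\ge0$ is $\F_n$-measurable and $\sum_n a(n)^2\kappa_n<\infty$ a.s.
\item[\textbf{(A4)}] There are scales $1\le c_k\uparrow\infty$ and a bounded open set $U\ni0$ such that no
curve $\x:(-\infty,0]\to\overline U$ with $\x(0)\in\partial U$ is admissible for a subsequence of
$\{h_{c_k}\}$.
\end{itemize}

In \cite{RB}, $h$ is Marchaud and $\kappa_n$ is a constant. Note that (A3) allows the noise to vanish.
The next proposition is our tool for verifying (A4).

\begin{proposition}\label{local}
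Let $\{h_k\}$ have a common growth constant, and let $\x$ be admissible for $\{h_k\}$.
Then $\x$ is locally Lipschitz, and the following hold.
\begin{itemize}
\item[(i)] Let $t_0$ be an interior time and $O$ an open ball about $w_0=(t_0,\x(t_0))$. Let
$\phi_k\to\phi$ pointwise on $O$, with common Lipschitz and semiconcavity constants. Suppose that
$D\phi_k(t,z;1,y)\le\beta$ for $(t,z)\in O$, $y\in h_k(z)$ and all large $k$. Then
$\frac{d}{dt}\phi(t,\x(t))\le\beta$ at $t_0$, if this derivative exists.
\item[(ii)] $\dot\x(t)\in\co h_*(\x(t))$ for almost every $t$.
\end{itemize}
Moreover, every absolutely continuous solution of $\dot x\in h(x)$ is an admissible solution of $h$.
If $h$ is Marchaud, there are no others.
\end{proposition}

\begin{proof}
The Lipschitz property follows from (\ref{equi}).

For (i), take a smooth $\theta\ge0$ with compact support in $O$ that equals $1$ on a smaller ball $O'$
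about $w_0$. By (S2) the functions $\theta\phi_k$, extended by zero, have common Lipschitz and
semiconcavity constants. For large $k$ and $y\in h_k(z)$, the quantity $D(\theta\phi_k)(t,z;1,y)$ is at most
$\beta$ on $O'$ and is uniformly bounded everywhere. Hence $\theta\phi_k$ satisfies (\ref{test}) for $h_k$ with
$g(w)=\beta+C\|w-w_0\|$, where $C$ does not depend on $k$. Normalizing these pairs by a common constant and
letting $k\to\infty$, we get
\[
\phi(t,\x(t))-\phi(w_0)\le\int_{t_0}^t g(u,\x(u))\,du
\]
for $t>t_0$ close to $t_0$. Divide by $t-t_0$ and let $t\downarrow t_0$.

For (ii), let $\x$ be differentiable at $t_0$, fix $p\in\R^d$, and let
$\beta>\max\{\langle p,y\rangle\mid y\in h_*(\x(t_0))\}$. By compactness, $\langle p,y\rangle\le\beta$
whenever $y\in h_k(z)$, $z$ is close to $\x(t_0)$ and $k$ is large. Part (i) with
$\phi_k=\langle p,z\rangle$ gives $\langle p,\dot\x(t_0)\rangle\le\beta$, and (ii) follows by separation.

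Along a solution of $\dot x\in h(x)$, (S3) and (\ref{test}) give
$\frac{d}{dt}\phi(t,\x(t))\le g(t,\x(t))$ a.e., so the defect vanishes. Finally, for a Marchaud map and
the constant sequence, $\co h_*=h$.
\end{proof}

\section{Stability and convergence without convexification}\label{sec3}

Put $t(n):=\sum_{i<n}a(i)$, and let $\ox$ be the piecewise linear curve with $\ox(t(n))=x_n$.
Passing to a subsequence of the scales preserves (A4). We may therefore assume that $c_0=1$ and
$c_{k+1}\ge2c_k$. The rescaled trajectories are
\[
\hat x^{k,u}(t):=\ox(u+t)/c_k,\qquad t\ge-u .
\]

The plan is as follows. By (\ref{super}), the noise can raise a semiconcave function only by a martingale
increment and a second order term. Since the test pairs form a precompact family, it follows that the
defects of the rescaled trajectories vanish as $u\to\infty$, uniformly in the scale. If the iterates were
unbounded, we could look backwards from their first exit from $c_kU$ and obtain a curve forbidden by (A4).
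The scale $c_0=1$ gives convergence. In Section~\ref{conversesec} we reverse the argument by dynamic
programming.

\subsection{Limits of the rescaled trajectories}

Only (A1)--(A3) are used in this subsection. For an integer $\Lambda$, let $\chi_n$ be the indicator of
$\{\sum_{i\le n}a(i)^2\kappa_i\le\Lambda\}$. It is $\F_n$-measurable, and
$\sum_n\chi_na(n)^2\kappa_n\le\Lambda$. Almost surely there is a $\Lambda$ for which every $\chi_n$ equals $1$.

\begin{lemma}\label{noise}
Let $\rho_n:=a(n)(\|y_n\|+\|M_{n+1}\|)/(1+\|x_n\|)$. Then $\sum_n\rho_n^2<\infty$ a.s.
\end{lemma}

\begin{proof}
The contribution of $y_n$ is controlled by (A1) and (A2). For each $\Lambda$, the series
$\sum_n\chi_na(n)^2\|M_{n+1}\|^2/(1+\|x_n\|)^2$ has expectation at most $\Lambda$.
\end{proof}

\begin{lemma}\label{defect}
Almost surely, for every integer $R\ge1$,
\[
\lim_{u\to\infty}\ \sup\Big\{\Delta_{h_{c_k}}(\hat x^{k,u};s,t)\ \Big|\ k\ge0,\ -R\le s<t\le R,\
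\|\hat x^{k,u}\|\le R\text{ on }[s,t]\Big\}=0,
\]
where the supremum of the empty set is $0$.
\end{lemma}

\begin{proof}
A shift of time by less than $1$ turns a test pair into twice a test pair, up to a constant added to
$\phi$. At the cost of replacing $R$ by $R+1$, it is thus enough to let $u$ run through the integers $m$.

Fix $R$, $\Lambda$ and $\eta>0$, and put $Q=[-R,R]\times\oB_R$. By the Arzel\`a-Ascoli theorem, the pairs
of $1$-Lipschitz functions that are bounded by $1$ at the origin can be covered by finitely many sets, say
$N$, of diameter at most $\eta$ in the uniform norm on $Q$. For each $k$, pick a member of $\T(h_{c_k})$ from
each of these sets that contains one. This gives deterministic test pairs $(\phi_{k,l},g_{k,l})$, at most
$N$ for each $k$, which form an $\eta$-net of $\T(h_{c_k})$ on $Q$.

Let $J_m=\{n\mid |t(n)-m|\le R\}$, a finite set. For given $k,l,m$ write
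\[
w_n=(t(n)-m,\ x_n/c_k),\qquad w_n'=w_n+a(n)\,(1,\ y_n/c_k),
\]
and let $p_n$ be the element of least norm of $\partial\phi_{k,l}(w_n')$. It is $\F_n$-measurable and
$\|p_n\|\le1$. We apply (\ref{super}) from $w_n$ to $w_n'$, using (\ref{test}) and
$y_n/c_k\in h_{c_k}(x_n/c_k)$, and then from $w_n'$ to $w_{n+1}$. When $\|x_n\|\le Rc_k$ this gives
\begin{equation}\label{onestep}
\phi_{k,l}(w_{n+1})-\phi_{k,l}(w_n)\le a(n)g_{k,l}(w_n)+\mu_{n+1}+a(n)^2+(1+R)^2\rho_n^2,
\end{equation}
where $\mu_{n+1}=a(n)\langle p_n,(0,M_{n+1})\rangle/c_k$. Consider the square integrable martingales
\[
\zeta_j^{k,l,m}=\sum_{n\in J_m,\ n<j}\chi_n\,\mathbf 1\{\|x_n\|\le Rc_k\}\,\mu_{n+1}.
\]
Each $n$ belongs to at most $2R+1$ of the sets $J_m$. Since $c_{k+1}\ge2c_k$, every $x$ satisfies
\[
\sum_{k:\ \|x\|\le Rc_k}\frac{1+\|x\|^2}{c_k^2}\le\frac43(1+R^2).
\]
Doob's inequality and (A3) now yield
\[
\sum_{k,l,m}E\max_j|\zeta^{k,l,m}_j|^2\le\frac{16}{3}N(2R+1)(1+R^2)\Lambda<\infty .
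\]
Hence $Z_m:=\sup_{k,l,j}|\zeta_j^{k,l,m}|\to0$ a.s.

We work on the event that every $\chi_n$ equals $1$. Take $k,s,t$ as in the statement and
$(\phi,g)\in\T(h_{c_k})$. Suppose first that $s=t(i)-m$ and $t=t(j)-m$. Summing (\ref{onestep}) for a member
of the net within $\eta$ of $(\phi,g)$, we obtain
\[
\phi(w_j)-\phi(w_i)-\sum_{n=i}^{j-1}a(n)g(w_n)\le(2+2R)\eta+2Z_m+\sum_{n\in J_m}\big(a(n)^2+(1+R)^2\rho_n^2\big).
\]
By Lemma~\ref{noise}, the right side tends to $(2+2R)\eta$.

It remains to account for the interpolation. We have $\|x_{n+1}-x_n\|\le\rho_n(1+\|x_n\|)$. So if
$\rho_n\le1/2$ and the segment from $x_n$ to $x_{n+1}$ meets $\oB_{Rc_k}$, its length is at most
$2(1+R)c_k\rho_n$. Also $|g|\le1+2R$ on $Q$. Consequently, moving general $s,t$ inwards to the nearest
interpolation times and replacing the integral by the sum costs at most $C_R\max_n(a(n)+\rho_n)$. Here
$C_R$ depends only on $R$, and the maximum is over the steps that meet $[m-R,m+R]$. If $[s,t]$ contains no
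interpolation time, the whole expression obeys this bound. The upper limit in the statement is therefore at
most $(2+2R)\eta$. Let $\eta\downarrow0$ and $\Lambda\uparrow\infty$ along sequences.
\end{proof}

\begin{lemma}\label{limits}
Almost surely the following holds. Let $I$ be $\R$ or $(-\infty,0]$, let $u_j\to\infty$, and let
$k_j\ge0$. Suppose that $\hat x^{k_j,u_j}$ is bounded on $I\cap[-u_j,\infty)$, uniformly in $j$. Then a
subsequence converges, locally uniformly on $I$, to a curve that is admissible for the corresponding
subsequence of $\{h_{c_{k_j}}\}$.
\end{lemma}

\begin{proof}
Let $R$ be the bound. By (\ref{equi}) and Lemma~\ref{defect},
\[
\|\hat x^{k_j,u_j}(t)-\hat x^{k_j,u_j}(s)\|\le K(1+R)|t-s|+o(1)
\]
uniformly on compact subsets of $I$. The Arzel\`a-Ascoli theorem gives a convergent subsequence.
Its limit is admissible by (\ref{cont}) and Lemma~\ref{defect}.
\end{proof}

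\subsection{Stability theorem}

\begin{theorem}[Stability]\label{stability}
If (A1)--(A4) hold, then $\sup_n\|x_n\|<\infty$ a.s.
\end{theorem}

\begin{proof}
Suppose that a sample path on which Lemma~\ref{limits} holds is unbounded. For large $k$ we have
$x_0\in c_kU$, and $u_k:=\inf\{t\mid\ox(t)\notin c_kU\}$ is finite. Since $U$ contains a ball about the origin
and $\ox$ is bounded on bounded intervals, $u_k\to\infty$. The curve $\hat x^{k,u_k}$ maps $[-u_k,0]$ into
$\overline U$ and ends on $\partial U$. Lemma~\ref{limits} produces a curve $\x:(-\infty,0]\to\overline U$
with $\x(0)\in\partial U$ that is admissible for a subsequence of $\{h_{c_k}\}$. This contradicts (A4).
\end{proof}

\begin{theorem}[Stability and convergence]\label{main}
If (A1)--(A4) hold, then almost surely $\{x_n\}$ is bounded, and its limit set is compact, connected,
invariant and internally chain transitive for the admissible solutions of $h$.
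\end{theorem}

\begin{proof}
By Theorem~\ref{stability} and Lemma~\ref{noise}, the iterates are bounded and $x_{n+1}-x_n\to0$.
Their limit set $\mathcal L$ is therefore that of $\ox$, which is compact and connected.

By Lemma~\ref{limits} with $k_j=0$, every sequence $\ox(u_j+\cdot)$ with $u_j\to\infty$ has a subsequence that
converges to an admissible solution $\R\to\mathcal L$ of $h$. Taking $\ox(u_j)\to x$ proves invariance.

Now fix $x,y\in\mathcal L$ and $\epsilon,T>0$. By the same compactness, for every large $u$ there is an
admissible solution $\x^u$ in $\mathcal L$ whose distance from $\ox(u+\cdot)$ on $[0,2T]$ is less than
$\epsilon/2$. By the preceding paragraph, there is an arbitrarily large $u_1$ for which we can take
$\x^{u_1}(0)=x$. Choose $u'\ge u_1+T$ with $\|\ox(u')-y\|<\epsilon/2$, and divide $[u_1,u']$ into intervals
$[u_i,u_{i+1}]$ with lengths in $[T,2T]$. The solutions $\x^{u_i}$ on $[0,u_{i+1}-u_i]$ form the required chain.
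\end{proof}

\subsection{A converse theorem}\label{conversesec}

We now show that no admissible solution can be discarded. All random variables in this subsection take
finitely many values, so no measurability of $h$ is needed.

\begin{lemma}\label{steer}
Let $h$ satisfy (A1), let $\x$ be an admissible solution of $h$ on $[0,\tau]$, and let $\delta>0$.
For every large $N$ there is a process
\[
z_0=\x(0),\qquad z_{j+1}=z_j+\frac{\tau}{N}\,y_j+\xi_{j+1},\qquad 0\le j<N,
\]
in which $y_j\in h(z_j)$ is a function of $(j,z_j)$, the $\xi_j$ are martingale differences, and
\begin{equation}\label{cost}
P(z_N\ne\x(\tau))+\sum_{j=1}^N E\|\xi_j\|^2<\delta .
\end{equation}
\end{lemma}

\begin{proof}
We show that the optimal cost gives rise to a semiconcave test function.

\textit{Step 1: the value functions.} For $f:\R^d\to[0,1]$ define
\[
\C f(z):=\inf_\xi E\big[f(z+\xi)+\|\xi\|^2\big],
\]
where $\xi$ ranges over the finitely valued random vectors of mean zero. Then $\C f+\|\cdot\|^2$ is the convex
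envelope of $f+\|\cdot\|^2$. Hence $0\le\C f\le f$, $\C\C f=\C f$, and $-\C f$ is $1$-semiconcave.
Taking $u=-p/2$ in (\ref{super}) shows that $\|p\|\le2$ for all $p\in\partial(-\C f)(z)$, so $\C f$ is
$2$-Lipschitz.

Put $a=\tau/N$ and $W_N(z)=\mathbf 1\{z\ne\x(\tau)\}$, and define backwards
\[
V_j=\C W_j,\qquad W_{j-1}(z)=\inf_{y\in h(z)}V_j(z+ay).
\]
By choosing near minimizers $y$ and $\xi$ at each of the finitely many states reached, we can bring the left
side of (\ref{cost}) arbitrarily close to $W_0(\x(0))$. It is thus enough to prove that $W_0(\x(0))\to0$ as
$N\to\infty$. Suppose instead that $W_0(\x(0))\ge\gamma>0$ along a subsequence.

\textit{Step 2: passage to the limit.} By (A1), $|W_j(z)-V_{j+1}(z)|\le2aK(1+\|z\|)$. Only those $\xi$ with
$E\|\xi\|^2\le1$ matter in the definition of $\C$, and $\C V_{j+1}=V_{j+1}$. It follows that
\[
|V_j(z)-V_{j+1}(z)|\le2aK(2+\|z\|).
\]
Place $V_j$ at time $ja$ and interpolate linearly. Along a further subsequence, these functions converge
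locally uniformly to a continuous $V:[0,\tau]\times\R^d\to[0,1]$. Each $-V(t,\cdot)$ is $2$-Lipschitz and
$1$-semiconcave, and
\begin{equation}\label{ends}
V(0,\x(0))\ge\gamma,\qquad V(\tau,\x(\tau))=0 .
\end{equation}
Fix $z$, $y\in h(z)$ and $b>0$. We have $V_j(z)\le W_j(z)\le V_{j+1}(z+ay)$, and
$r\mapsto V_{j+1}(z+ry)+r^2\|y\|^2$ is convex. So, once $a\le b$,
\[
V_j(z)-V_{j+1}(z)\le a\Big[\frac{V_{j+1}(z+by)-V_{j+1}(z)}{b}+b\|y\|^2\Big].
\]
Summing over $j$ and letting $N\to\infty$ gives, for $0\le s<t\le\tau$,
\begin{equation}\label{hjb}
V(s,z)-V(t,z)\le\int_s^t\Big[\frac{V(u,z+by)-V(u,z)}{b}+b\|y\|^2\Big]du .
\end{equation}

\textit{Step 3: use of admissibility.} Let $0<r<\tau$, let $\theta$ be a smooth probability density supported
in $(0,r)$, and put
\[
\tilde V(t,z)=\int_0^\tau\theta(t-u)V(u,z)\,du .
\]
By (S2), applied for each $u$, the function $-\tilde V$ is Lipschitz and semiconcave jointly in $(t,z)$.
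The derivative $\partial_t\tilde V$ is jointly continuous, and $\tilde V$ satisfies (\ref{hjb}) for
$r\le s<t\le\tau$. In that inequality, divide by $t-s$, let $s\uparrow t$, and then let $b\downarrow0$.
The result is
\[
D(-\tilde V)(t,z;1,y)\le0\qquad\text{for } r<t<\tau,\ y\in h(z).
\]
By Proposition~\ref{local}(i), the Lipschitz function $t\mapsto\tilde V(t,\x(t))$ is nondecreasing on
$[r,\tau]$. Letting $r\downarrow0$ gives $V(0,\x(0))\le V(\tau,\x(\tau))$, contrary to (\ref{ends}).
\end{proof}

\begin{theorem}[Realization]\label{converse}
Let $h$ satisfy (A1), let $\x$ be an admissible solution of $h$ on $[0,\infty)$, and let $0<\epsilon<1$.
There is a recursion (\ref{sri}) with nonincreasing step sizes that satisfies (A2), (A3) and
\[
P\big(\|\ox(t)-\x(t)\|\le\epsilon e^{-t}\ \text{ for all }t\ge0\big)\ge1-\epsilon .
\]
\end{theorem}

\begin{proof}
By subdividing each unit interval, choose $0=s_0<s_1<\cdots$ tending to infinity such that
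$\tau_m=s_{m+1}-s_m$ satisfies
\[
K\tau_m(1+\|\x(s_m)\|)\le\eta_m:=\epsilon e^{-s_{m+1}}/9 .
\]
In particular $K\tau_m\le1$. Apply Lemma~\ref{steer} on $[s_m,s_{m+1}]$ with
$\delta_m=\epsilon\eta_m^22^{-m-2}$. Take the number of steps $N_m$ so large that $\tau_m/N_m$ is
nonincreasing and at most $2^{-m}$. The resulting step sizes satisfy (A2).

Start at $x_0=\x(0)$. If $\ox(s_m)=\x(s_m)$, run the process of Lemma~\ref{steer} during the $m$-th interval,
taking its martingale differences as the terms $a(n)M_{n+1}$. Otherwise use zero noise and a fixed selection of $h$.
With $\kappa_n=E[\|M_{n+1}\|^2\mid\F_n]$ we have $E\sum_na(n)^2\kappa_n\le\sum_m\delta_m<\infty$, so (A3) holds.

Given that $\ox(s_m)=\x(s_m)$, Kolmogorov's inequality shows that, outside an event of probability
$\delta_m+\delta_m/\eta_m^2\le\epsilon2^{-m-1}$, we have $\ox(s_{m+1})=\x(s_{m+1})$ and all partial sums of the
$\xi_j$ in this interval have norm at most $\eta_m$. In that case Gronwall's inequality gives
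$\|\ox(t)-\x(s_m)\|\le2e\eta_m$ on $[s_m,s_{m+1}]$. Likewise, (\ref{equi}) gives
$\|\x(t)-\x(s_m)\|\le e\eta_m$. Thus $\|\ox(t)-\x(t)\|\le9\eta_m\le\epsilon e^{-t}$ on this interval.
The exceptional probabilities add up to at most $\epsilon$.
\end{proof}

\section{Extensions to the stability theorem of Ramaswamy and Bhatnagar}

\subsection{The convexified criterion as a consequence of Theorem~\ref{main}}

Theorems 2 and 3 of \cite{RB} assume that $h$ is Marchaud, that (A2) holds, and that (A3) holds with
constant $\kappa_n$.\footnote{Adaptedness of $y_n$ is not stated there. If only $x_n$ is adapted and $h$ is
Marchaud, replace $y_n$ by $E[y_n\mid\F_n]\in h(x_n)$ and add the difference to the noise.}
They use a limit map $G$, which is the closure of the lower limit of $h_c$ in the first theorem and the
closed convex hull of its upper limit in the second. In both cases $G$ is Marchaud
\cite[Propositions 1 and 2]{RB}, and the hypotheses on it are:
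\begin{itemize}
\item[(RB1)] If $c_n\uparrow\infty$ are integers, $z_n\to x$, $v_n\to v$ and $v_n\in h_{c_n}(z_n)$, then $v\in G(x)$.
\item[(RB2)] There is a compact $\mathcal A\subset B_1$ that the solutions of $\dot x\in G(x)$ starting in
$\oB_1$ approach uniformly.
\end{itemize}

\begin{corollary}\label{recover}
(RB1) and (RB2) imply (A4). Hence Theorem~\ref{main} contains Theorems 2 and 3 of \cite{RB}.
\end{corollary}

\begin{proof}
Take $c_k=2^k$ and $U=B_1$. Let $\x:(-\infty,0]\to\oB_1$ be admissible for a subsequence of $\{h_{c_k}\}$.
By (RB1), $\co h_*\subseteq G$, so $\x$ solves $\dot x\in G(x)$ by Proposition~\ref{local}(ii).
Applying (RB2) from time $-T$ and letting $T\to\infty$ gives $\x(0)\in\mathcal A$, so $\x(0)\notin\partial U$.
Since $h$ is Marchaud, its admissible solutions are the solutions of $\dot x\in h(x)$, and the conclusions
of the theorems agree.
\end{proof}

\subsection{Stable recursions whose convexified limit diverges}\label{strict}

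Let $\sigma:\R\to[-1,1]$ satisfy $r\sigma(r)\ge0$ for all $r$, and $\sigma(r)=\operatorname{sgn}r$ for $|r|\ge1$.
For $z=(z_1,z_2)\in\R^2$, with $z_1^+=\max(z_1,0)$, define
\begin{equation}\label{example}
h(z)=\Big(|z_1|-|z_2|-2z_1^+\big(1-|\sigma(z_2)|\big),\ \ z_1\sigma(z_2)\Big).
\end{equation}
We also allow $\sigma(0)$ to take several values. The map $h_c$ is given by the same formula with
$\sigma(cz_2)$ in place of $\sigma(z_2)$.

\begin{proposition}\label{exprop}
Let $h$ be given by (\ref{example}) and let $c_k\to\infty$. Every curve that is admissible for $\{h_{c_k}\}$
satisfies $\|\x(t)\|\le e^{6\pi-(t-s)}\|\x(s)\|$ for $s<t$. In particular, (A1) and (A4) hold.
\end{proposition}

\begin{proof}
We have $\|h_c(z)\|\le2\|z\|$, so $\|\dot\x\|\le2\|\x\|$ by Proposition~\ref{local}(ii). We may thus assume
that $\x=(\x_1,\x_2)$ never vanishes. Let $\vartheta\in[0,\pi]$ be the polar angle of $(\x_1,|\x_2|)$, a locally
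Lipschitz function of time. Almost everywhere on $\{\x_2\ne0\}$, Proposition~\ref{local}(ii) gives
$\dot\x_1=|\x_1|-|\x_2|$ and $\frac d{dt}|\x_2|=\x_1$, whence
\[
\dot\vartheta=\frac{\x_1^2-|\x_1\x_2|+\x_2^2}{\|\x\|^2}\ge\frac12 .
\]
Almost everywhere on $\{\x_2=0\}$, the derivatives of $\vartheta$, $\x_2$ and $|\x_2|$ vanish.
Hence the set $\{\x_2\neq0\}$ has measure at most $2\pi$.

It remains to show that $\frac d{dt}\|\x\|\le-\|\x\|$ a.e.\ on $\{\x_2=0\}$. Where $\x_1<0$,
Proposition~\ref{local}(ii) gives $\dot\x_1=|\x_1|$, as required. Where $\x_1>0$, we use the concave function
$\phi(z)=z_1-2|z_2|$. For $z_1>0$ and every $c$,
\[
D\phi(z;h_c(z))=z_1-|z_2|-2z_1\big(1-|\sigma(cz_2)|\big)-2z_1|\sigma(cz_2)|=-z_1-|z_2| .
\]
Proposition~\ref{local}(i), on arbitrarily small balls, now gives $\dot\x_1\le-\x_1$.
\end{proof}

By Theorem~\ref{stability}, every recursion with mean field (\ref{example}) that satisfies (A2) and (A3) is
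stable. Two choices of $\sigma$ are of interest.

\textit{A continuous mean field.} Let $\sigma(r)=r$ for $|r|\le1$. Then $h$ is single-valued and continuous,
and so it is Marchaud. Let $G$ be any convex-valued map satisfying (RB1), and let $z_1>0$. Taking
$z_2=\pm1/c_n$ shows that $G(z_1,0)$ contains $(z_1,\pm z_1)$, and therefore $(z_1,0)$. Thus $(e^t,0)$
solves $\dot x\in G(x)$, and (RB2) fails. So Theorem~\ref{main} is strictly stronger than the theorems of
\cite{RB} within their own class of mean fields and noise.

\textit{A discontinuous mean field.} Let $\sigma=\operatorname{sgn}$, with both values $\pm1$ allowed at $0$, so that
\begin{equation}\label{example2}
h(z)=\big(|z_1|-|z_2|,\ z_1\operatorname{sgn}z_2\big).
\end{equation}
Here $h_c=h$. By Proposition~\ref{exprop} the only nonempty compact invariant set is $\{0\}$, and
Theorem~\ref{main} gives $x_n\to0$ a.s. On the other hand, let $G$ be any Marchaud map that contains $h$ off
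the axis $\{z_2=0\}$, for example the Filippov regularization. Then $(z_1,0)\in G(z_1,0)$ for $z_1>0$. So
$x_n=(n+1,0)$ is a noiseless recursion for $G$, with $a(n)=1/(n+1)$. No stability theorem for Marchaud maps
can therefore be applied to such a $G$. Smooth Lyapunov functions fail as well. If $V$ is $C^1$ and
$\langle\nabla V,h\rangle\le0$ outside a compact set, then $\partial_1V(z_1,0)\le0$ for large $z_1$, so $V$ is
not coercive.

\begin{remark}
The martingale property is essential here. For (\ref{example2}), the divergent sequence $x_n=(n+1,0)$
satisfies (\ref{sri}) with $a(n)=1/(n+1)$, $y_n=(n+1)(1,(-1)^n)$ and the deterministic errors
$M_{n+1}=(n+1)(0,-(-1)^n)$. The rescaled series $\sum_na(n)M_{n+1}/\|x_n\|$ converges. An argument that
uses the noise only through the convergence of a rescaled series, as in \cite{RB}, cannot prove
Theorem~\ref{stability}.
\end{remark}

\section{Applications: approximate drifts, switching drifts \& stochastic gradient descent}

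\subsection{Approximate drifts: a necessary and sufficient condition}

A drift that is computed with relative error at most $\epsilon$ corresponds to the mean field
\[
h^\epsilon(x):=h(x)+\oB_{\epsilon(1+\|x\|)} .
\]
Let $\epsilon\le1$ and $h'\subseteq h^\epsilon$. If $(\phi,g)\in\T(h)$, then
$\frac12\big(\phi,\ g+\epsilon(1+\|z\|)\big)\in\T(h')$. Consequently
\begin{equation}\label{compare}
\Delta_h(\x;s,t)\le2\Delta_{h'}(\x;s,t)+\epsilon\int_s^t(1+\|\x(u)\|)\,du .
\end{equation}

\begin{proposition}\label{robust}
If $h$ satisfies (A1) and (A4), then so does $h^\epsilon$ for some $\epsilon>0$.
\end{proposition}

\begin{proof}
Keep the same $U$ and $\{c_k\}$. Suppose that for every $j$ there is a curve $\x_j$ that violates (A4) for
$h^{1/j}$. By (\ref{equi}) these curves are uniformly Lipschitz. Along a subsequence they converge locally
uniformly to some $\x:(-\infty,0]\to\overline U$ with $\x(0)\in\partial U$.

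Enumerate the rational pairs $s<t\le0$. Choose $k_j\uparrow\infty$ such that the defect of $\x_j$ for
$(h^{1/j})_{c_{k_j}}$ is at most $1/j$ on the first $j$ pairs. Since $(h^\epsilon)_c\subseteq(h_c)^\epsilon$,
the estimates (\ref{compare}) and (\ref{cont}) give $\Delta_{h_{c_{k_j}}}(\x;s,t)\to0$ along the subsequence,
for rational $s,t$. The defects of $\x$ are locally equicontinuous in $(s,t)$, so the same holds for all
$s<t\le0$. This contradicts (A4) for $h$.
\end{proof}

We say that $h$ is \textit{asymptotically homogeneous} with limit $H$ if $H$ has linear growth,
$H(cx)=cH(x)$ for all $c>0$, and the Hausdorff distance between $h(x)$ and $H(x)$ is $o(\|x\|)$ as
$\|x\|\to\infty$. No continuity or convexity of $H$ is assumed. The mean fields of \cite{BM} are of this kind.

\begin{theorem}[Exactness of the criterion]\label{exact}
Let $h$ satisfy (A1) and be asymptotically homogeneous with limit $H$. The following are equivalent.
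\begin{itemize}
\item[(a)] $h$ satisfies (A4).
\item[(b)] Every admissible solution of $H$ on $[0,\infty)$ tends to the origin.
\item[(c)] For some $\epsilon>0$, every recursion with mean field $h^\epsilon$ that satisfies (A2) and (A3) is stable.
\end{itemize}
If they fail, then for every $\epsilon>0$ there are such recursions for which $\|x_n\|\to\infty$ with
probability arbitrarily close to one.
\end{theorem}

\begin{proof}
Proposition~\ref{robust} and Theorem~\ref{stability} show that (a) implies (c). Clearly (b) implies
\begin{itemize}
\item[(b$'$)] no admissible solution of $H$ on $[0,\infty)$ is bounded away from the origin.
\end{itemize}
It remains to show that (c) implies (b$'$), and that (b$'$) implies (a) and (b).

Suppose that $\x$ is an admissible solution of $H$ with $\|\x\|\ge\gamma>0$ on $[0,\infty)$. Let $\epsilon>0$
and $\lambda=\epsilon/2$. Choose $r$ so large that $H(x)+\lambda x\subseteq h^\epsilon(x)$ for
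$\|x\|\ge r\gamma/2$. We claim that $\mathbf z(t)=re^{\lambda t}\x(t)$ is an admissible solution of $h^\epsilon$.
Given $(\phi,g)\in\T(h^\epsilon)$, the function $\tilde\phi(t,z)=\phi(t,re^{\lambda t}z)$ is locally Lipschitz
and locally semiconcave by (S2). For $t>0$, $\|z\|>\gamma/2$ and $y\in H(z)$, homogeneity gives
\[
D\tilde\phi(t,z;1,y)=D\phi\big(t,re^{\lambda t}z;\,1,re^{\lambda t}(y+\lambda z)\big)\le g(t,re^{\lambda t}z).
\]
By Proposition~\ref{local}(i), $\frac d{dt}\phi(t,\mathbf z(t))\le g(t,\mathbf z(t))$ a.e., which proves the
claim. Since $\|\mathbf z(t)\|\to\infty$, Theorem~\ref{converse} supplies the divergent recursions of the
statement. In particular (c) fails.

Now assume (b$'$). The same computation, with $\lambda=0$ and $H$ in place of $h^\epsilon$, shows that
positive multiples of admissible solutions of $H$ are admissible. By homogeneity and
Proposition~\ref{local}(ii), these solutions satisfy $\|\dot\x\|\le K'\|\x\|$, where $K'$ is the growth
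constant of $H$. There is a $T$ such that every admissible solution on $[0,T]$ with $\|\x(0)\|=1$ meets
$\oB_{1/2}$. Otherwise the Arzel\`a-Ascoli theorem and (\ref{cont}) would produce a solution contradicting
(b$'$). Scaling and iterating, we get
\begin{equation}\label{expo}
\|\x(t)\|\le e^{K'T}\,2^{-\lfloor(t-s)/T\rfloor}\,\|\x(s)\|,\qquad s<t,
\end{equation}
which proves (b). Finally, for every $\eta>0$ we have $h_c\subseteq H^\eta$ when $c$ is large. So by
(\ref{compare}), a curve that is admissible for $\{h_{c_k}\}$, with $c_k\to\infty$, is an admissible solution
of $H$. If it is bounded on $(-\infty,0]$, it vanishes there by (\ref{expo}). This proves (a).
\end{proof}

\subsection{Switching drifts}

Let $P_1,\dots,P_q$ be closed convex polyhedra that cover $\R^d$, and let $f_1,\dots,f_q:\R^d\to\R^d$ be
continuous with linear growth. Consider
\begin{equation}\label{switch}
h(x)=\{f_i(x)\mid x\in P_i\}.
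\end{equation}
Such mean fields arise when the update depends on a greedy choice among finitely many affine scores, with
ties broken arbitrarily. For $x\in P_i$, let $C_i(x)$ be the tangent cone of $P_i$ at $x$. Call a velocity $v$
\textit{repelling} at $x$ if there is a sublinear (convex and positively homogeneous) function
$\psi:\R^d\to\R$ such that
\begin{equation}\label{repel}
D\psi\big(z;f_i(x)-v\big)\ge1\quad\text{whenever }x\in P_i\text{ and }z\in C_i(x).
\end{equation}
In words, an observer moving with velocity $v$ sees a convex function increase along the frozen drift.
Let $h^\sharp(x)$ be the set of velocities that are not repelling at $x$. Since $D\psi(z;0)=0$, and since
linear functions are sublinear,
\[
h(x)\subseteq h^\sharp(x)\subseteq\co h(x).
\]

\begin{theorem}\label{poly}
The admissible solutions of (\ref{switch}) are exactly the absolutely continuous solutions of
$\dot x\in h^\sharp(x)$.
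\end{theorem}

\begin{proof}
Both kinds of curves are locally Lipschitz. At a time $t_0$ of differentiability, write $x=\x(t_0)$,
$v=\dot\x(t_0)$, $w_0=(t_0,x)$ and $C_i=C_i(x)$. A small ball about $x$ meets only those $P_i$ that contain $x$,
and in this ball $P_i$ coincides with $x+C_i$.

Let $\x$ be admissible. The derivative of a Lipschitz function vanishes a.e.\ on each of its level sets.
So for a.e.\ $t_0$, the vector $v$ is parallel to every defining hyperplane of the polyhedra that passes
through $x$, and then $C_i+\R v=C_i$. Suppose that (\ref{repel}) holds at such a time. The function
\[
\phi(t,z)=-\psi\big(z-x-(t-t_0)v\big)
\]
is concave and Lipschitz. If $(t,z)$ is close to $w_0$ and $z\in P_i$, the argument of $\psi$ lies in $C_i$.
Continuity of $f_i$ then gives $D\phi(t,z;1,f_i(z))\le-1/2$. But $\phi(t,\x(t))=o(|t-t_0|)$, which contradicts
Proposition~\ref{local}(i). Thus $v\in h^\sharp(x)$.

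Conversely, let $\x$ solve $\dot x\in h^\sharp(x)$ and let $(\phi,g)\in\T(h)$. Take $t_0$ such that
$v\in h^\sharp(x)$ and $\phi(t,\x(t))$ has a derivative $\beta$ at $t_0$. It suffices to show that
$\beta\le g(w_0)$. As $r\downarrow0$, the functions $[\phi(w_0+r\,\cdot)-\phi(w_0)]/r$ converge pointwise to
$\phi_0:=D\phi(w_0;\cdot)$. For $z\in C_i$ and small $r$ we have $x+rz\in P_i$. Hence (\ref{test}) and (S1) give
\[
D\phi_0\big(0,z;1,f_i(x)\big)\le g(w_0),\qquad z\in C_i .
\]
By (S3), $\langle p,(1,v)\rangle=\beta$ for every $p\in\partial\phi(w_0)$. Therefore
$\phi_0(s,z)=s\beta-\psi(z-sv)$, where $\psi:=-\phi_0(0,\cdot)$ is sublinear. The last display becomes
\[
D\psi(z;f_i(x)-v)\ge\beta-g(w_0),\qquad z\in C_i .
\]
If $\beta>g(w_0)$, a multiple of $\psi$ satisfies (\ref{repel}), contrary to $v\in h^\sharp(x)$.
\end{proof}

\begin{corollary}\label{conic}
Let the $P_i$ be cones, $f_i(x)=A_ix+b_i$, and $H(x)=\{A_ix\mid x\in P_i\}$. Then (\ref{switch}) has the
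stability property (c) of Theorem~\ref{exact} if and only if every solution of $\dot x\in H^\sharp(x)$ tends
to the origin.
\end{corollary}

\begin{proof}
The map $h$ is asymptotically homogeneous with limit $H$. Combine Theorem~\ref{exact} with
Theorem~\ref{poly} applied to $H$.
\end{proof}

\begin{remark}
Suppose that exactly two pieces meet at $x$, with cones $C_\pm=\{z\mid\pm\langle\nu,z\rangle\ge0\}$ and
drifts $f_\pm$ at $x$. Put $u=f_+-f_-$. Then
\[
h^\sharp(x)=\{f_+,f_-\}\ \text{ if }\langle\nu,u\rangle>0,\qquad
h^\sharp(x)=\co\{f_+,f_-\}\ \text{ if }\langle\nu,u\rangle\le0 .
\]
Indeed, let $v=\lambda f_++(1-\lambda)f_-$ with $0<\lambda<1$, so that $f_+-v=(1-\lambda)u$ and
$f_--v=-\lambda u$. In the first case a multiple of $|\langle\nu,z\rangle|$ satisfies (\ref{repel}). In the
second case, (\ref{repel}) at $-u\in C_+$ and at $u\in C_-$ would give $\psi(-u)<0$ and $\psi(u)<0$, which is
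impossible for a sublinear function.
\end{remark}

\subsection{Stochastic gradient descent}

Let $F=\min_{i\le q}F_i$, where each $F_i$ has a Lipschitz gradient, as in clustering or regression with a
truncated loss. Gradient descent on an active piece has the mean field
$\{-\nabla F_i(x)\mid F_i(x)=F(x)\}$. This map has a closed graph, but its values need not be convex.
The function $F$ is semiconcave and the mean field is contained in $-\partial F$. We show that in this situation no
convex hull is needed, either at infinity or in the conclusion, even if a Lipschitz term is added. Put
\[
h_\infty(x):=\big\{\textstyle\lim_j y_j\ \big|\ y_j\in h_{c_j}(z_j),\ c_j\to\infty,\ z_j\to x\big\}.
\]

\begin{theorem}\label{grad}
Let $h$ satisfy (A1) and have a closed graph. Suppose that $h(x)\subseteq f(x)-\partial F(x)$ for all $x$,
where $f:\R^d\to\R^d$ is Lipschitz and $F:\R^d\to\R$ is semiconcave.
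\begin{itemize}
\item[(i)] The admissible solutions of $h$ are exactly the solutions of $\dot x\in h(x)$.
\item[(ii)] If $c_k\to\infty$, every curve admissible for $\{h_{c_k}\}$ solves $\dot x\in h_\infty(x)$.
\end{itemize}
Suppose further that (A2) and (A3) hold, and that no solution $\x:(-\infty,0]\to\oB_1$ of
$\dot x\in h_\infty(x)$ has $\|\x(0)\|=1$. Then almost surely the iterates are bounded and converge to a compact,
connected, invariant and internally chain transitive set of $\dot x\in h(x)$.
\end{theorem}

\begin{proof}
Let $\x$ be admissible for $h_k:=h_{c_k}$, where either $c_k\equiv1$ or $c_k\to\infty$. Put
\[
f_k(z)=f(c_kz)/c_k,\qquad F^k(z)=\big(F(c_kz)-F(0)\big)/c_k^2,
\]
so that $h_k\subseteq f_k-\partial F^k$. The $F^k$ have the semiconcavity constant of $F$. Wherever $F$ is
differentiable we have $\nabla F\in f-h$, so $\nabla F$ has linear growth. Hence the $f_k$ and $F^k$ are
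uniformly bounded and Lipschitz on bounded sets. After passing to a subsequence, they converge locally
uniformly to some $f_*$ and $F^*$. Taking limits in (\ref{super}) gives
$\co h_*\subseteq f_*-\partial F^*$.

For a.e.\ $t_0$, both $\x$ and $F^*\circ\x$ are differentiable at $t_0$, and
$v:=\dot\x(t_0)\in\co h_*(x)$, where $x=\x(t_0)$. Then $f_*(x)-v\in\partial F^*(x)$. Consider
\[
\phi_k(z)=F^k(z)+\langle2v-f_*(x),z\rangle
\]
and its limit $\phi$. By (S3), the derivative of $\phi\circ\x$ at $t_0$ is $\|v\|^2$. For $y\in h_k(z)$ we have
$f_k(z)-y\in\partial F^k(z)$, and so
\[
D\phi_k(z;y)\le\langle f_k(z)-f_*(x),y\rangle+\|v\|^2-\|y-v\|^2 .
\]
If $v\notin h_*(x)$, the right side is at most a constant $\beta<\|v\|^2$ for $z$ near $x$ and large $k$.
This contradicts Proposition~\ref{local}(i). Thus $\dot\x\in h_*(\x)$ a.e.

When $c_k\equiv1$ we have $h_*=h$, which together with Proposition~\ref{local} gives (i).
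When $c_k\to\infty$ we have $h_*\subseteq h_\infty$, which gives (ii). The last assertion is
Theorem~\ref{main} with $U=B_1$.
\end{proof}

\section{Final discussion on the scope of the results}

Assumption (A4) is weaker than the criterion of \cite{RB} for two separate reasons. The main one is that
inadmissible solutions are ignored. The other is that limits along different sequences of scales are not
merged. For instance, let $h(x)=x\sin\log(1+|x|)$ on $\R$. The upper limit of $h_c(x)$ is $[-|x|,|x|]$, so (RB2)
fails. Along $c_k=e^{2\pi k-\pi/2}$, however, $h_{c_k}(x)$ converges locally uniformly to $-x\cos\log|x|$.
This field points inwards at $\pm1$, so (A4) holds with $U=(-1,1)$.

The converse results have limits that should be kept in mind. Theorem~\ref{converse} chooses its own step
sizes, and the $\kappa_n$ of its noise need not be bounded. We therefore do not claim that (A4) is necessary
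when the step sizes are prescribed or $\kappa_n$ is constant. The sufficiency results do cover these cases.
Theorem~\ref{exact} concerns asymptotically homogeneous mean fields, and the error $\epsilon$ in its
condition (c) cannot be omitted. For example, $h\equiv\{0\}$ violates (A4), yet its recursions are stable,
since $(1+\|x_n\|^2)/\prod_{i<n}(1+a(i)^2\kappa_i)$ is, given $x_0$, a nonnegative supermartingale.

\section{Conclusions}

Under (A2) and (A3), the limiting trajectories of a stochastic recursive inclusion are admissible, and every
admissible solution is followed by some such recursion. Using these solutions in place of those of the convexified
inclusion gives a Borkar-Meyn theorem for arbitrary mean fields of linear growth. It strictly contains the
theorems of Ramaswamy and Bhatnagar, and it characterizes robust stability in the asymptotically homogeneous case.

Two questions remain open. One is to find the exact class of limiting trajectories when the step sizes are
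prescribed and $\kappa_n$ is bounded. The other is to treat Markov noise, which may be correlated with the
switching of the drift and so falls outside the argument of Lemma~\ref{defect}.

\begin{thebibliography}{99}

\bibitem{BBC} G.~Barles, A.~Briani and E.~Chasseigne.
A Bellman approach for two-domains optimal control problems in $\mathbb{R}^N$.
\textit{ESAIM Control Optim. Calc. Var.}, 19, 2013.

\bibitem{BHS} M.~Bena\"{i}m, J.~Hofbauer and S.~Sorin.
Stochastic approximations and differential inclusions.
\textit{SIAM J. Control Optim.}, 44:328--348, 2005.

\bibitem{BCDKM} V.~S. Borkar, S.~Chen, A.~Devraj, I.~Kontoyiannis and S.~Meyn.
The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning.
\textit{Ann. Appl. Probab.}, 35, 2025.

\bibitem{BM} V.~S. Borkar and S.~P. Meyn.
The O.D.E. method for convergence of stochastic approximation and reinforcement learning.
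\textit{SIAM J. Control Optim.}, 38:447--469, 2000.

\bibitem{BS} V.~S. Borkar and D.~A. Shah.
Remarks on differential inclusion limits of stochastic approximation. arXiv:2303.04558, 2023.

\bibitem{BCC} A.~Bressan, A.~Cellina and G.~Colombo.
Upper semicontinuous differential inclusions without convexity.
\textit{Proc. Amer. Math. Soc.}, 106:771--775, 1989.

\bibitem{CS} P.~Cannarsa and C.~Sinestrari.
\textit{Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\bibitem{Cesaroni} A.~Cesaroni.
Lyapunov stabilizability of controlled diffusions via a superoptimality principle for viscosity solutions.
arXiv:math/0405169, 2004.

\bibitem{CLSS} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag and A.~I. Subbotin.
Asymptotic controllability implies feedback stabilization.
\textit{IEEE Trans. Automat. Control}, 42:1394--1407, 1997.

\bibitem{KV} R.~L. Karandikar and M.~Vidyasagar.
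Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications.
\textit{J. Optim. Theory Appl.}, 203, 2024.

\bibitem{LCZ} S.~D. Liu, S.~Chen and S.~Zhang.
The ODE method for stochastic approximation and reinforcement learning with Markovian noise.
\textit{J. Mach. Learn. Res.}, 26, 2025.

\bibitem{NY} N.~Nguyen and G.~Yin.
Stochastic approximation with discontinuous dynamics, differential inclusions, and applications.
\textit{Ann. Appl. Probab.}, 33:780--823, 2023.

\bibitem{PSM} A.~K. Paul, K.~Shenoy and A.~D. Mahindrakar.
Stochastic recursive inclusions under biased perturbations: an input-to-state stability perspective.
arXiv:2601.11462, 2026.

\bibitem{PP} A.~Pilipenko and F.~N. Proske.
On a selection problem for small noise perturbation in multidimensional case. arXiv:1510.00966, 2015.

\bibitem{RB} A.~Ramaswamy and S.~Bhatnagar.
A generalization of the Borkar-Meyn theorem for stochastic recursive inclusions.
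\textit{Math. Oper. Res.}, 42:648--661, 2017. Statements are numbered as in arXiv:1502.01953.

\bibitem{Rifford} L.~Rifford.
Existence of Lipschitz and semiconcave control-Lyapunov functions.
\textit{SIAM J. Control Optim.}, 39:1043--1064, 2000.

\bibitem{Strassen} V.~Strassen.
The existence of probability measures with given marginals.
\textit{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem{V} M.~Vidyasagar.
Convergence of stochastic approximation via martingale and converse Lyapunov methods. arXiv:2205.01303, 2022.

\bibitem{YB} V.~G. Yaji and S.~Bhatnagar.
Analysis of stochastic approximation schemes with set-valued maps in the absence of a stability guarantee
and their stabilization. \textit{IEEE Trans. Automat. Control}, 65:1100--1115, 2020.

\end{thebibliography}

\end{document}
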